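# Flat Saddles and the Complexity of Local Optimality in Sparse Binary Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferudun showed that the Hessian of exact log likelihood decides local maximality at every finite critical point of a binary restricted Boltzmann machine with hidden degrees at most two. We prove lower bounds against extending this test. Our parameter points have uniform visible law, so evaluating the partition function there is trivial. With hidden degrees at most three, recognizing local maxima among such points is complete for the universal theory of the reals. This remains true for bounded visible degree and a sample of fixed size. We also construct saddles at which the best improvement within distance $\delta$ is of order $\delta^\nu$. A family with hidden degree three and $m$ hidden units has $\nu=m$. A family with hidden degree four and $n$ visible units has $\nu=2^{n/3}$. Both use samples of size 720. With $P$ parameters and $N$ observations one always has $\nu\le(2NP)^{O(P)}$, so at fixed sample size the second family is optimal up to a logarithmic factor in the exponent. The largest order at degree three is not determined.

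## 1 Model and scope

Consider a restricted Boltzmann machine (RBM) on a bipartite graph with $n$ visible and $m$ hidden vertices. We use spins in $\{-1,1\}$. The visible law is $p_\theta\propto e^{f_\theta}$, where

$$f_\theta(x)=b\cdot x+\sum_j\varphi\Big(c_j+\sum_{i\sim j}w_{ij}x_i\Big),\qquad \varphi=\log\cosh .$$

The $P$ weights and biases are independent real parameters. For a sample of size $N$ with empirical law $\hat p$, put $\ell(\theta)=\mathbb E_{\hat p}\log p_\theta$. An invertible linear change of parameters gives the $\{0,1\}$ convention. The exponentials of the parameters in that convention form the vector

$$q=\Big(e^{4w_{ij}},\ e^{2c_j-2\sum_iw_{ij}},\ e^{2b_i-2\sum_jw_{ij}}\Big).$$

In decision problems, the input consists of the graph, the list of observations and a rational vector $q$.

Call a point $\theta_*$ *uniform* if $p_{\theta_*}$ is the uniform law $U$. For any base point $\theta_*$ write

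$$\Delta(\theta)=\ell(\theta)-\ell(\theta_*),\qquad \Phi(\delta)=\max_{\|\theta-\theta_*\|_\infty\le\delta}\Delta(\theta).$$

The point has *ascent order* $\nu$ if $\Phi(\delta)\asymp\delta^\nu$ as $\delta\downarrow0$. A strict saddle has order two. The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to deciding universal sentences over the reals. It contains coNP, and its complementary class is $\exists\mathbb R$.

Motivated by Problem 5.2 of the AIM list [2], Ferudun [1] proved that at hidden degree at most two every finite critical point is a global maximum or a strict saddle. That paper also gives a saddle of order three at degree three and a spurious maximum at degree four. These examples leave open whether a few more derivatives, or another efficient test, could classify critical points at bounded degree. Sections 3 and 4 show that local maximality of uniform points is $\forall\mathbb R$-complete at degree three. Section 5 constructs saddles of linear order at degree three and exponential order at degree four. Section 6 bounds the order from above.

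Testing local optimality is coNP-hard for quartic polynomials [14] and tractable for cubic ones [5]; see [7] for higher-order saddles. Those hardness results allow the objective to be chosen freely. Known lower bounds for learning models include global training of neural networks [4] and evaluation of RBM probabilities [12]. I know of no earlier completeness theorem for local optimality in RBMs, or of saddles of unbounded order at bounded hidden degree.

Several tools are borrowed. The interaction expansion follows [13] and [1]. The geometry of a three-input unit, including its singular fibers, is studied in [6, 15]. Moving within a fiber to expose an ascent direction goes back at least to [10]. Repeated squaring is the standard source of large Łojasiewicz exponents [11], and the removal of a "sufficiently small" quantifier follows [9].

## 2 The interaction map and three devices

Let $\mathcal S$ consist of the visible singletons and the nonempty subsets of hidden neighborhoods. For $S\in\mathcal S$ put

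$$\chi_S(x)=\prod_{i\in S}x_i,\qquad R_S(\theta)=\mathbb E_U[\chi_Sf_\theta],\qquad g_S=\mathbb E_{\hat p}\chi_S .$$

A point is uniform exactly when $R=0$. Relative to a uniform point,

$$\Delta=g\cdot R-\log\mathbb E_U\exp\Big(\sum_SR_S\chi_S\Big)=g\cdot R-\tfrac12\|R\|^2+O(\|R\|^3).\tag{1}$$

Unmarked norms are Euclidean. Conditioning on one character and applying Jensen's inequality also gives

$$\Delta\le g\cdot R-\log\cosh\|R\|_\infty .\tag{2}$$

For a single hidden unit, let $K_S=\mathbb E_U[\chi_S\varphi(c+w\cdot x)]$ be its contribution to $R_S$. It vanishes unless $S$ lies in the unit's neighborhood.

**Lemma 2.1.** *For nonempty $S$ in the neighborhood, $K_S=\Lambda_S(c,w)\prod_{i\in S}w_i$, where $\Lambda_S$ is analytic and even in each weight. It is positive if $|S|=2$. It vanishes if $c=0$ and $|S|$ is odd.*

*Proof.* Apply the fundamental theorem of calculus in each variable of $S$. This gives

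$$\Lambda_S=\mathbb E\,\varphi^{(|S|)}\Big(c+\sum_{i\in S}w_it_i+\sum_{i\notin S}w_ix_i\Big),$$

with independent uniform $t_i\in[-1,1]$ and $x_i\in\{-1,1\}$. These variables are symmetric, $\varphi$ is even, and $\varphi''>0$. $\square$

Set $a=\frac14\log3$, so that $\tanh2a=\frac12$, $\tanh4a=\frac45$ and $\sinh^22a=\frac13$. We describe each device by its parameters at the base point. Weights that vanish there are called *light*. In the estimates below, all parameters may move by at most $\delta$.

**Gates.** The gate $(h;i,k)$ is one unit with $c=0$, $w_h=2a$ and $w_i=w_k=0$. Its *inputs* are the pairs $\{h,i\}$ and $\{h,k\}$, and its *output* is $\{i,k\}$. By Lemma 2.1, the input coefficients are $(\frac12+O(\delta))w_i$ and $(\frac12+O(\delta))w_k$, and

$$K_{ik}=\big(\tfrac34+O(\delta)\big)w_iw_k=(3+O(\delta))K_{hi}K_{hk}.\tag{3}$$

If $c=0$ and $w_h=\omega>0$ are held fixed, the constants $\frac12$ and $3$ become $\tanh\omega$ and $1/\sinh^2\omega$. The relative errors are then $O(w_i^2+w_k^2)$.

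**Wires.** A wire with *ends* $\{h,i\}$ and $\{h,k\}$ has a unit with $c=w_h=0$ and $w_i=w_k=a$. It contributes $(\frac14+O(\delta))w_h$ to each end. A companion unit on its *base* $\{i,k\}$, with bias zero and weights $(a,-a)$, cancels $K_{ik}$ at the base point.

**Resistors.** A resistor has ends and base as for a wire. Its main unit has $c=2a$, $w_h=0$, $w_i=\sigma_ia$ and $w_k=\sigma_ka$, with signs $\sigma_i,\sigma_k$. Its companion has bias $2a$ and weights $(\sigma_ia,-\sigma_ka)$. Evaluation at the four states gives

$$\tanh(2a+a\sigma_ix_i+a\sigma_kx_k)=\tfrac9{20}+\tfrac15(\sigma_ix_i+\sigma_kx_k)-\tfrac1{20}\sigma_i\sigma_kx_ix_k .$$

In terms of the triple coefficient $z=K_{hik}$, it follows that

$$K_{hi}=(-4\sigma_k+O(\delta))z,\qquad K_{hk}=(-4\sigma_i+O(\delta))z.\tag{4}$$

Thus each end receives approximately $\pm4z$, and the two *end signs* can be chosen freely.

In each construction we *mark* the outputs $\{i,d\}$ of certain gates $(h;i,d)$. The vertex $d$ is adjacent to no other hidden unit and is called *private*. The data will satisfy

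$$g_S=\tfrac1{45}\ \text{ for marked }S,\qquad g_S=0\ \text{ for all other }S\in\mathcal S.\tag{5}$$

**Lemma 2.2.** *Suppose the nonprivate visible vertices can be colored with $r$ colors so that vertices with a common hidden neighbor have different colors. Then a sample of size $45\cdot2^r$ satisfies (5).*

*Proof.* Assign independent uniform signs to the colors, and give each nonprivate vertex the sign of its color. Let $\zeta$ be an independent sign with $\Pr(\zeta=1)=23/45$. For every marked pair $\{i,d\}$ set $x_d=\zeta x_i$. A marked character equals $\zeta$. Every other character indexed by $\mathcal S$ contains some color sign to an odd power. $\square$

## 3 Local maxima with at most three inputs

Throughout this section all hidden degrees are at most three, and $\theta_*$ is uniform.

**Lemma 3.1.** *Suppose $\theta_*$ is a local maximum. Then all singleton scores $g_i$ vanish. For each hidden unit, one of the following holds.*

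1. *The score $g_S$ vanishes for every nonempty subset $S$ of its neighborhood.*
2. *Its neighborhood can be labeled $\{1,2,3\}$ so that $w_1\ne0$, $w_2=w_3=0$ and $g_{12}=g_{13}=0$.*

*Proof.* Every sufficiently close uniform point is also a local maximum, and hence is critical. The visible bias derivatives give $g_i=0$. Fix a unit. Put $\psi=c+w\cdot x$ and $G=\sum_Sg_S\chi_S$, summing over nonempty subsets of its neighborhood. Criticality says that $G$ is orthogonal in $L^2(U)$ to $1$, $x_i$, $\tanh\psi$ and $x_i\tanh\psi$.

Suppose all its weights are nonzero. Since $1\pm\tanh\psi=e^{\pm\psi}/\cosh\psi$, the function $G/\cosh\psi$ is orthogonal to $e^{\pm w\cdot x}$ times any function of one spin. The products $\prod_ie^{\pm w_ix_i}$, with independent signs, form a basis. With at most three factors, each differs from $e^{w\cdot x}$ or $e^{-w\cdot x}$ in at most one factor. Hence $G=0$.

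Suppose the degree is three, $w_1w_2\ne0$ and $w_3=0$. The preceding argument on two spins gives $g_{12}=0$. Regard $Z=2\cosh\psi$ as a $2\times2$ matrix indexed by $(x_1,x_2)$. It is invertible and is the sum of the positive rank-one matrices $e^{\psi}$ and $e^{-\psi}$. For any rank-one $X$ near $e^\psi$, set $\lambda=1/\operatorname{tr}(Z^{-1}X)$. Then $Y=Z-\lambda X$ is singular and close to $e^{-\psi}$. Consequently

$$Z=2\sqrt{\lambda XY}\cosh\psi',\qquad e^{2\psi'}=\lambda X/Y,$$

with entrywise operations. Both $\psi'$ and $\log\sqrt{\lambda XY}$ are affine in the spins. Replacing $\psi$ by $\psi'$ and adjusting the visible biases therefore gives a nearby uniform point. Its $w_3$ derivative shows that $g_{13}x_1+g_{23}x_2+g_{123}x_1x_2$ is orthogonal to $1+\tanh\psi'=2\lambda X/Z$. The allowed $X$ span all $2\times2$ matrices, so again $G=0$.

If $w_1$ is the only nonzero weight, the $w_k$ derivative gives $g_{1k}=0$ for $k\ne1$. One of the two alternatives follows.

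Finally, suppose all weights vanish. Any one weight can be made small and nonzero while a visible bias keeps the point uniform. Hence all pair scores vanish. At degree three, move $c$ slightly if necessary so that $\varphi'''(c)\ne0$. As in [1, Section 6], take $w=(t,t,t)$ and cancel the singleton coefficients with visible biases. Then $\Delta=g_{123}\varphi'''(c)t^3+O(t^4)$, which forces $g_{123}=0$. $\square$

**Theorem 3.2.** *At hidden degree at most three, a uniform point is a local maximum if and only if $\Delta\le-\kappa\|R\|^2$ in a neighborhood of it for some $\kappa>0$.*

*Proof.* Sufficiency is clear. Suppose a local maximum fails the condition. Then there is a sequence $\theta\to\theta_*$ with $\rho=\|R\|>0$ and $\Delta=o(\rho^2)$. By (1), $g\cdot R=(\frac12+o(1))\rho^2$.

By Lemma 3.1, $g\cdot R$ is a sum of terms $g_{23}K_{23}+g_{123}K_{123}$ over units of the second kind. For such a unit, Lemma 2.1 shows that

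$$\alpha_\pm=\frac{K_{23}\pm K_{123}}{K_{12}K_{13}}$$

extend analytically to the base point. Along a subsequence, one unit therefore has $(g_{23},g_{123})\ne0$ and $|K_{12}K_{13}|\ge\kappa_0\rho^2$, with $\kappa_0>0$.

Put $t_\pm=\tanh(c\pm w_1)$. At $w_2=w_3=0$ we have

$$\alpha_\pm=\frac{4(1-t_\pm^2)}{(t_+-t_-)^2}=\frac{4\cosh^2(c\mp w_1)}{\sinh^22w_1},$$

$$\det\frac{\partial(\log\alpha_+,\log\alpha_-)}{\partial(c,w_1)}=8t_+t_-+8(t_+-t_-)\coth2w_1=8 .$$

Also $\partial K_{12}/\partial w_2=\partial K_{13}/\partial w_3=(t_+-t_-)/2\ne0$, and the other first derivatives of $K_{12},K_{13}$ vanish. Thus $(K_{12},K_{13},\alpha_+,\alpha_-)$ are local coordinates for the unit.

Fix a small $\eta>0$. Changing $\alpha_\pm$ by $O(\eta)$, we can add $\eta\rho^2(g_{23},g_{123})$ to $(K_{23},K_{123})$ while preserving $K_{12}$ and $K_{13}$. Restore the singleton coefficients with visible biases. By (1), the new likelihood difference is

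$$\eta(g_{23}^2+g_{123}^2)\rho^2+o(\rho^2)>0 .$$

The new points lie within $O(\eta)+o(1)$ of $\theta_*$. Since $\eta$ is arbitrary, this is a contradiction. $\square$

We use quantifier elimination in the following form [8, Theorem 14.16]. Consider a formula with one block of $k$ quantified variables, at most two free variables, and polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree $D^{O(k)}$. If the original coefficients are integers of bit size $\tau$, the new ones have bit size $\tau D^{O(k)}$.

**Corollary 3.3.** *At hidden degree at most three, deciding whether a uniform point is a local maximum belongs to $\forall\mathbb R$.*

*Proof.* Each $y_S=e^{8R_S}-1$ is a rational function of $q$, computed by an arithmetic circuit of polynomial size. Equation (1) becomes

$$\Delta=\Pi(y)+O(\|y\|^3),\qquad \Pi(y)=\frac18\sum_Sg_S\Big(y_S-\frac{y_S^2}2\Big)-\frac{\|y\|^2}{128}.$$

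By Theorem 3.2, local maximality is equivalent to the truth, for all sufficiently small $\kappa>0$, of

$$\forall q>0:\quad\|q-q_*\|^2\le\kappa\ \Longrightarrow\ \Pi(y(q))\le-\kappa\|y(q)\|^2.$$

Introducing variables for intermediate circuit values gives a universal formula of polynomial size and bounded degree. Quantifier elimination and Cauchy's root bound show that its truth value is constant on $0<\kappa\le2^{-2^p}$, where $p$ is polynomial in the input size. The right endpoint is defined from $1/2$ by $p$ squarings, which can be included in the formula. $\square$

## 4 Polynomial equations at a critical point

**Lemma 4.1.** *It is $\exists\mathbb R$-hard to decide whether a system of equations of the forms*

$$v_1=v_2,\qquad v_1+v_2=v_3,\qquad v_1v_3=v_2v_4\tag{6}$$

*has a nonzero real solution. One may require that every variable occurs and that the variables within each equation are distinct.*

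*Proof.* By [3], it is $\exists\mathbb R$-complete to decide whether equations $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[\frac12,2]$. Homogenize them with a new variable $o$. For each original variable $x$, add a variable $\tilde x$ and the equation

$$(2o-x)(2x-o)=\tilde x^{\,2}.$$

Compute the linear factors by additions, and replace repeated variables by equal copies. If $o=0$, then $-2x^2=\tilde x^{\,2}$, so all variables vanish. Otherwise scale to $o=1$. The added equation is then solvable exactly when $\frac12\le x\le2$. $\square$

**Theorem 4.2.** *For RBMs of hidden degree at most three, deciding whether a uniform point is a local maximum is $\forall\mathbb R$-complete. Hardness persists when the visible degrees are bounded by an absolute constant, the sample size is a fixed absolute constant, and the point is a nonglobal critical point with negative semidefinite Hessian.*

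*Proof.* Membership is Corollary 3.3. Given a system (6), we construct a point that is a local maximum exactly when the system has no nonzero solution.

*Variables as visible pairs.* Give each equation its own visible vertices.

- A linear equation receives a vertex $h$ and one vertex $i_l$ per variable. Its $l$th variable is represented by $\{h,i_l\}$.
- A quadratic equation receives $h,i_1,\dots,i_4,d_1,\dots,d_4$. Its $l$th variable is represented by $A_l=\{i_l,d_l\}$. The pairs $\{i_l,i_{l+1}\}$, with indices modulo four, are its *ports*.

Order the occurrences of each variable. Consecutive occurrences are represented by disjoint pairs $\{i,i'\}$ and $\{k,k'\}$. Add a new vertex $d$, and impose three equalities along the chain

$$\{i,i'\},\quad\{i,d\},\quad\{d,k\},\quad\{k,k'\}.$$

Call the representing pairs and the intermediate pairs *nodes*. We now have an equivalent system with one variable $v_A$ per node.

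Write its linear equations as $Lv=0$, with entries $0,\pm1$, and set $M=L^\top L$. Two distinct nodes occur together in at most one linear equation, and in that case they share a vertex. Hence the off-diagonal entries of $M$ are $0$ or $\pm1$, with at most four nonzero ones in each row. Also $M_{AA}\le3$.

*The architecture.* Add the following devices.

1. For each unordered pair of distinct nodes with $M_{AA'}\ne0$, add a resistor with ends $A,A'$. Its end signs have product $-M_{AA'}$.
2. For each quadratic equation and each $l$, add the gate $(h;i_l,i_{l+1})$. Also add a resistor with ends $A_l$ and $\{i_l,i_{l+1}\}$ and positive end signs.
3. At each node $A=\{i,k\}$, add resistors until $A$ is an end of exactly $14-M_{AA}$ of them. Each has positive end signs, and its other end is a port $\{i,d\}$ with $d$ new. Put a degree-two unit with zero parameters on this port.
4. At each node $A=\{i,k\}$, add a gate $(i;k,d_A)$ with $d_A$ private, and mark its output.

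The base of a resistor is never a node, a port, or an input or output of a gate. The three vertices of a resistor have only one common hidden neighbor.

Choose the visible biases to cancel the singleton coefficients. This defines a uniform point $\theta_*$. The weight and hidden-bias entries of $q_*$ are integer powers of three. Uniformity determines the visible-bias entries rationally from them. The visible degrees are bounded, so greedy coloring and Lemma 2.2 give a sample of fixed size satisfying (5). The construction takes polynomial time.

*A sum of squares.* Let $B$ be the node-by-resistor matrix of end signs, with zero for nonincidence. By construction,

$$BB^\top=14I-L^\top L.\tag{7}$$

Split $R$ into four groups of coordinates. The vector $r$ consists of the node coordinates. The vector $v$ consists of the coordinates on the second inputs $\{i,d_A\}$ of the marked gates. The vector $z$ consists of the resistor triples. All remaining coordinates form $R'$.

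Put $\rho=\|R\|$ and $\delta=\|\theta-\theta_*\|_\infty$, so that $\rho=O(\delta)$. In this proof, constants may depend on the instance. Let $u_A$ be the contribution of the marked gate to its input $A$. Equations (3)–(5) give

$$u=r-4Bz+O(\delta\rho),\qquad g\cdot R=\tfrac1{15}\,v\cdot(r-4Bz)+O(\delta\rho^2).$$

Substitute this into (1), complete squares, and use (7) with $225-1=16\cdot14$. The result is

$$-2\Delta=\Big\|r-\frac v{15}\Big\|^2+\Big\|z+\frac4{15}B^\top v\Big\|^2+\frac{16}{225}\|Lv\|^2+\|R'\|^2+O(\delta\rho^2).\tag{8}$$

In particular $\Delta\le O(\delta^3)$, so $\theta_*$ is critical and its Hessian is negative semidefinite.

The point is not a global maximum. Change the weights of one marked gate to $(0,t,t)$ with small $t\ne0$. Then $R$ has a single nonzero coordinate $\pi>0$, on the marked pair, and $\Delta=\pi/45-\log\cosh\pi>0$.

*Ascent gives a solution.* Suppose $\Delta>0$ along a sequence tending to $\theta_*$. Then $\rho>0$. Pass to a subsequence on which $R/\rho$ converges to a unit vector $(\bar r,\bar v,\bar z,\bar R')$. By (8),

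$$\bar r=\frac{\bar v}{15},\qquad\bar z=-\frac4{15}B^\top\bar v,\qquad L\bar v=0,\qquad\bar R'=0.\tag{9}$$

Hence $\bar v$ is nonzero and satisfies the linear equations.

Fix a quadratic equation. Let its $l$th gate have output coefficient $\pi_l$, and input coefficients $\xi_l$ on $\{h,i_l\}$ and $\xi'_l$ on $\{h,i_{l+1}\}$. Only this gate and one resistor contribute to the $l$th port. Equations (4) and (9) give

$$\pi_l/\rho\longrightarrow\tfrac{16}{15}\bar v_{A_l}.$$

Only two gates contribute to $\{h,i_{l+1}\}$, so $\xi'_l+\xi_{l+1}=O(\rho)$. Since $\xi_l=O(\delta)$ and $\pi_l=O(\rho)$, equation (3) yields

$$\pi_l=-3\xi_l\xi_{l+1}+O(\delta\rho).$$

Divide the identity $(\xi_1\xi_2)(\xi_3\xi_4)=(\xi_2\xi_3)(\xi_4\xi_1)$ by $\rho^2$ and take the limit. This gives $\bar v_{A_1}\bar v_{A_3}=\bar v_{A_2}\bar v_{A_4}$.

*A solution gives ascent.* Let $\bar v\ne0$ solve the system. Define $\bar r,\bar z$ by (9), and put $\bar u=\bar r-4B\bar z$. The algebraic identity behind (8) gives

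$$\tfrac1{15}\,\bar u\cdot\bar v=\tfrac12\big(\|\bar r\|^2+\|\bar v\|^2+\|\bar z\|^2\big)=:E>0 .$$

Replace the weight $2a$ in every marked gate by a fixed $\omega\in(0,2a)$. The point remains uniform. For small $t>0$, choose the light weights as follows.

Give the resistors light weights proportional to $t$, so that $z=t\bar z+O(t^3)$. Give the marked gate at $A$ the light weights $(t\bar u_A,t\bar v_A)/\tanh\omega$. On a port from step 3, belonging to resistor $j$, give the degree-two unit weights of size $O(\sqrt t)$ with product $-4t\bar z_j$.

For a quadratic equation, the matrix

$$\begin{pmatrix}\bar v_{A_1}&\bar v_{A_4}\\ \bar v_{A_2}&\bar v_{A_3}\end{pmatrix}$$

has rank at most one. Factoring it gives real $\xi_l=O(\sqrt t)$ with $-3\xi_l\xi_{l+1}=\frac{16}{15}t\bar v_{A_l}$. Give the $l$th gate the light weights $(2\xi_l,-2\xi_{l+1})$. Finally, cancel all singleton coefficients with visible biases.

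The evenness in Lemma 2.1 controls the errors. The input coordinates of unmarked gates are $O(t^{3/2})$. The coordinates on ports, resistor bases and marked outputs are $O(t^2)$. Gate triples vanish because gate biases are zero. Thus

$$(r,v,z,R')=t(\bar r,\bar v,\bar z,0)+o(t),\qquad g\cdot R=\frac{t^2\,\bar u\cdot\bar v}{45\sinh^2\omega}+o(t^2).$$

By (1),

$$\Delta=\Big(\frac1{3\sinh^2\omega}-1\Big)Et^2+o(t^2),$$

which is positive for small $t$. Choosing $\omega$ close to $2a$ and then $t$ small gives better points arbitrarily close to $\theta_*$. $\square$

## 5 Flat saddles with three and four inputs

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For each $s\ge1$ and each row below, there are an RBM of bounded visible degree, a sample of size 720, and a uniform saddle of ascent order exactly $\nu$.*

| | Maximum hidden degree | $n$ | $m$ | $\nu$ |
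|---|---|---|---|---|
| (a) | 3 | $s+3$ | $2s+2$ | $2s+2$ |
| (b) | 4 | $3s+3$ | $8s+2$ | $2^{s+1}$ |

*In both cases,*

$$0<\Phi(\delta)\le(C\delta)^\nu\qquad(0<\delta\le1/C).\tag{10}$$

*Proof.* A *source* is a degree-two unit with bias zero and weights $(2a,0)$. Its pair coefficient is $\frac12+O(\delta)$ times its light weight. Begin with a source on a pair $S_0$. Each stage attaches to $S_l=\{h,i\}$ and ends in a gate with output $S_{l+1}$.

In case (a), add a vertex $d$, a source on $\{h,d\}$, and the gate $(h;i,d)$. Use $(i,d)$ as the next $(h,i)$.

In case (b), add vertices $d,d',d''$ and the following eight units.

- Two units on $\{h,i,d,d'\}$ form a *fork*. Both have bias zero and weight zero at $h$. The other three weights equal $2a$ in the first unit and $4a$ in the second.
- Three degree-two units cancel the fork's positive coefficients on the pairs in $\{i,d,d'\}$. This is possible because bias zero and weights $(\omega,-\omega)$ give the coefficient $-\frac12\log\cosh2\omega$.
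- A wire, with its companion, has ends $\{h,d'\}$ and $\{h,d''\}$.
- The last unit is the gate $(h;d,d'')$. Use $(d,d'')$ as the next $(h,i)$.

After $s$ stages, attach a gate $(h;i,d_*)$ to $S_s$, with $d_*$ private, and mark its output. With zero visible biases this defines a uniform point.

Four colors suffice in Lemma 2.2. In case (a), give $d$ a color different from those of $h,i$. In case (b), give $d,d'$ the two remaining colors, and give $d''$ the color of $i$. Thus (5) holds for a sample of size 720.

*The fork copies its input.* We have

$$\tanh\big(\omega(x_1+x_2+x_3)\big)=\frac{\tanh3\omega+\tanh\omega}4(x_1+x_2+x_3)+\frac{\tanh3\omega-3\tanh\omega}4\,x_1x_2x_3 .$$

Hence the fork's contributions to $\{h,i\}$ and $\{h,i,d,d'\}$ are obtained from its two light weights by the matrix

$$\begin{pmatrix}5/14&164/365\\-1/7&-128/365\end{pmatrix}+O(\delta).\tag{11}$$

The constant matrix is invertible, since its column ratios are $-2/5$ and $-32/41$. Its first row also describes the contributions to $\{h,d\}$ and $\{h,d'\}$.

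*Flatness.* Let all parameters move by at most a sufficiently small $\delta$, and now put $\rho=\|R\|_\infty$. Constants in this part are absolute. Let $\pi_0$ be the coefficient of the first source, and $\pi_l$ the gate output on $S_l$ for $l\ge1$. Set $y_l=\max\{|\pi_l|,\rho\}$. Bounded degrees give $y_0=O(\delta)$.

The stage attached to $S_l$ contributes $R_{S_l}-\pi_l$ to it, which has absolute value at most $2y_l$. In case (a), equation (3) gives $\pi_{l+1}=O(\delta y_l)$.

In case (b), only the fork contributes to its four-element neighborhood, and that coefficient has absolute value at most $\rho$. By (11), both light weights of the fork are $O(y_l)$. The coordinate $\{h,d'\}$ then bounds the wire's light weight by $O(y_l)$. The coordinates $\{h,d\}$ and $\{h,d''\}$ bound the two gate inputs in the same way. Hence $\pi_{l+1}=O(y_l^2)$.

For some absolute $C_1\ge1$ we therefore have $y_0\le C_1\delta$ and

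$$y_{l+1}\le\max\{\rho,\ C_1\delta y_l\}\ \text{ in (a)},\qquad C_1y_{l+1}\le\max\{C_1\rho,\ (C_1y_l)^2\}\ \text{ in (b)}.$$

Take $C\ge C_1^2$ sufficiently large and $\delta\le1/C$. Then $C_1\delta\le1$ and $C_1\rho\le1$, so induction gives

$$y_s\le\max\{\rho,X\},\qquad X=(C\delta)^{\nu/2}.$$

The inputs of the marked gate have absolute values at most $2y_s$ and $\rho$. Use (2), (3), and $\log\cosh\rho\ge\rho^2/3$ for $\rho\le1$. This yields

$$\Delta\le\tfrac8{45}\,\rho\max\{\rho,X\}-\tfrac13\rho^2 .$$

The right side is nonpositive if $\rho\ge X$, and at most $X^2$ otherwise. This proves the upper bound in (10). It also shows that the point is critical.

*Ascent.* Keep all biases zero, so that every odd coefficient vanishes. Give each source the light weight $t$. Then $\pi_0\asymp t$. We cancel the coordinates exactly, one stage at a time.

In case (a), the inverse function theorem lets us prescribe both input coefficients of the gate. Choose them to cancel $\pi_l$ and the new source. Then $|\pi_{l+1}|\asymp t|\pi_l|$.

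In case (b), use (11) and the inverse function theorem to make the fork contribute $-\pi_l$ to $S_l$ and zero to its four-element neighborhood. By symmetry, it contributes $-\pi_l$ to $\{h,d\}$ and $\{h,d'\}$. Make the wire contribute $\pi_l$ to both ends. Make the gate inputs $\pi_l$ on $\{h,d\}$ and $-\pi_l$ on $\{h,d''\}$. Then

$$\pi_{l+1}=-(3+o(1))\pi_l^2 .$$

The three pairs in $\{i,d,d'\}$ and the wire's base change by $O(\pi_l^2)$. Their cancelling units absorb these changes, because their pair coefficients have nonzero differentials.

In both cases $|\pi_s|\asymp t^{\nu/2}$. Give the marked gate the input coefficients $u=-\pi_s$ on $S_s$ and $v=u/15$ on $\{h,d_*\}$. The only nonzero coordinates of $R$ are now $v$ and the marked coefficient $(3+o(1))uv$. By (1),

$$\Delta=\frac{uv}{15}-\frac{v^2}2+o(u^2)=\Big(\frac1{450}+o(1)\Big)u^2\asymp t^\nu .$$

All parameters have moved by $O(t)$, so the ascent order is exactly $\nu$. Varying one visible bias strictly decreases $\ell$, so the point is a saddle. $\square$

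## 6 An upper bound on the ascent order

**Proposition 6.1.** *For any RBM with $P$ parameters and any sample of size $N$, every finite point that is not a local maximum has a rational ascent order $\nu\le(2NP)^{O(P)}$.*

*Proof.* The function $F(q)=e^{N\ell}$ is a quotient of polynomials of degree at most $NP$, with positive denominator for $q>0$. For small $\delta>0$ put

$$\Psi(\delta)=\max_{\|q-q_*\|\le\delta}\big(F(q)-F(q_*)\big)>0 .$$

The region $y\le\Psi(\delta)$ is described by an existential formula in $q$. Quantifier elimination describes it by polynomials in $(\delta,y)$ of degree at most $D=(2NP)^{O(P)}$.

Thus $\Psi$ is semialgebraic, and its Puiseux expansion begins with $\gamma\delta^\nu$, where $\gamma>0$ and $\nu>0$ is rational. The graph of $\Psi$ lies in the boundary of the region. Hence one of the nonzero defining polynomials vanishes on it for all small $\delta$. Two distinct monomials $\delta^iy^j$ and $\delta^{i'}y^{j'}$ of that polynomial must have equal order along the graph. Therefore $\nu=(i-i')/(j'-j)\le D$.

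Passing from $q$ to $\theta$, from $F$ to $\ell$, and between norms preserves the exponent. $\square$

## 7 Consequences and limitations

At hidden degree at most two, a uniform point is a local maximum exactly when all $g_S$ vanish [1, Theorem 3.1]. This can be checked in polynomial time. Theorem 4.2 shows that two is the largest degree admitting a polynomial-time test, unless $\mathrm P=\exists\mathbb R$. Bounding the sample size or the visible degree does not remove the obstruction.

No fixed number of derivatives certifies ascent at degree three. In Theorem 5.1, the function $\ell-2C^\nu\|\theta-\theta_*\|^\nu$ has a strict local maximum at $\theta_*$, yet it agrees with $\ell$ to order $\nu-1$. At degree four and sample size 720, the largest ascent order with at most $P$ parameters lies between $2^{\Omega(P)}$ and $2^{O(P\log P)}$.

Because the radius in (10) is absolute, it also bounds escape times. Suppose gradient ascent flow in $\theta$ starts within sup-distance $1/(4C)$ of the saddle, with likelihood at least $\ell(\theta_*)$. If it first reaches distance $1/(2C)$ at time $T$, then

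$$\frac1{16C^2}\le T\int_0^T\|\dot\theta\|^2\,dt\le T\,2^{-\nu}.$$

For the degree-four family, $T$ is doubly exponential in $n$. This statement concerns those initial points only and says nothing about random initialization.

The samples are specially constructed, and no claim is made for generic data. Membership in $\forall\mathbb R$ is proved only for uniform points at hidden degree at most three. At degree three the lower bound on ascent order is linear, while the upper bound is that of Proposition 6.1. Whether exponential order already occurs there remains open. The arguments are analytic and have not been checked by computer.
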